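# The Minimax Bit Error of Learned Additive Watermarks in the Low-Rank Gaussian Image Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The ADD method of Luo and Ding learns a fixed $K$-bit additive watermark from $n$ training images. For undistorted Gaussian images in $\mathbb R^D$ that lie near a $d$-dimensional subspace, they bound its loss of bit accuracy by a term of order $n^{-1/8}$. We determine how far any training method and any decoder can improve this guarantee in the same model. We prove that the worst-case bit error is at least that of an oracle whose signal-to-noise ratio is multiplied by a $\mathrm{Beta}(\frac{n-d+1}{2},\frac d2)$ random variable. A watermark built from the least sample eigenvectors attains this bound exactly when $n\le D-K$. It also does so when $n-d\le(4-\varepsilon)(D-d)$ and $K\log D\le c_\varepsilon(D-d)$. The constant 4 is sharp. At a fixed signal-to-noise ratio, if $n\ge2D$ and $d+K+\log n=o(D)$, the minimax excess error is asymptotic to an explicit constant times $d/n_{\rm eff}$, where $n_{\rm eff}=n-(\sqrt n-2\sqrt D)_+^2$. In this regime, beyond $4D$ images, the effective sample size is only $4\sqrt{nD}-4D$.

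*Keywords:* Multi-bit Watermarking, Minimax Lower Bound, Spiked Covariance Model, Wishart Eigenvectors

## 1 Introduction

An additive watermark hides a message by adding signed patterns to an image, and the verifier reads it by correlating the image with those patterns (Cox et al. 1997). The image itself interferes with this correlation, so the patterns should point in directions where images vary little. Luo and Ding (2026) learn such directions from data with a method called ADD (Add, Dot, Decode). Under a low-rank Gaussian model, they show that the population version of ADD avoids the image subspace. Their Theorem 9 bounds the gap between finite-sample and oracle bit accuracy by a term of order $n^{-1/8}$, with model-dependent constants. They give no lower bound.

Existing theory does not say how small this gap can be. Recent analyses of multi-bit watermarking study the embedding channel rather than the cost of learning it (He et al. 2026; Gesny and Giboulot 2026). The closest results come from array processing. Reed et al. (1974) found a Beta law for the loss of an adaptive filter, and Kirsteins and Tufts (1994) gave an approximate version for strong low-rank interference; see Besson (2021) for a survey. Projecting away from the training samples goes back to Hung and Turner (1983), and Cheng et al. (2026) proved first-order local minimax bounds. In these works the signal direction is given, whereas a watermark designer chooses it.

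For the least sample eigenvectors, Li et al. (2026) computed the leading small-noise term of the out-of-sample variance. Their large-dimensional behavior at a given covariance is described by Ledoit and Péché (2011) and Bloemendal et al. (2016). For principal component analysis, Reiß and Wahl (2020) and Wahl (2021) bound the excess risk up to constants, including the slower rates caused by small eigengaps. To our knowledge, none of these works gives an exact minimax value for choosing low-variance directions, or identifies a transition at $n=4D$.

We obtain both for the model of Luo and Ding. Our lower bounds allow every training algorithm and every decoder, for image-independent additive watermarks under a quality budget. The first lower bound is a closed formula that does not involve $D$. It equals the minimax bit error when $n\le D-K$. If $K\log D$ is small relative to $D-d$, equality persists until $n-d$ is almost $4(D-d)$. The second lower bound shows that the formula fails beyond $4D$ when $d+K+\log n=o(D)$, and it gives the sharp first-order error there.

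The main idea is to compare the least eigenvectors with a regression problem. A learner who is told the latent coordinates of all images faces a linear regression, whose estimation error has a matrix $t$ law. We show that the part of the least eigenspace that leaks into the image subspace has a matrix $t$ density multiplied by a decreasing function. The comparison costs $(\sqrt{\ell_K}-\sqrt{D-d-K-1})_+^2$ degrees of freedom, where $\ell_K$ is the $K$th smallest eigenvalue of the scatter matrix in noise units. For small $d$ and $K$ we have $\sqrt{\ell_K}\approx(\sqrt n-\sqrt D)_+$, so this cost vanishes until $n\approx4D$.

Section 2 formulates the minimax problem. Section 3 describes the watermark that attains our bounds and relates it to ADD. Section 4 states the results, and Section 5 concludes. All proofs are in the supplementary material that follows the references.

## 2 Problem Formulation of Watermark Learning

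We use the image model of Luo and Ding (2026, Assumption 1) with positive noise variance. We absorb the latent covariance into $B$ and rescale so that the noise variance is 1.

**Assumption 1.** The positive integers $d,K,D$ satisfy $d<D-K$. Images are independent copies of
$$
\boldsymbol x=B\boldsymbol z+\boldsymbol\epsilon,\qquad \boldsymbol z\sim\mathcal N(0,I_d),\quad\boldsymbol\epsilon\sim\mathcal N(0,I_D),
$$
where $\boldsymbol z$ and $\boldsymbol\epsilon$ are independent and $B\in\mathbb R^{D\times d}$ is unknown and has full column rank.

Write $\Sigma=I_D+BB^\top$. Let $X\in\mathbb R^{n\times D}$ have the training images as its rows, and put $S=X^\top X$.

A *scheme* $\mathsf s$ uses $X$ and independent randomness to choose vectors $\boldsymbol w_1,\dots,\boldsymbol w_K$ with
$$
\sum_{k=1}^K\|\boldsymbol w_k\|^2\le Ka^2. \tag{1}
$$
A uniform message $\boldsymbol m\in\{\pm1\}^K$ is embedded in a new image as $\tilde{\boldsymbol x}=\boldsymbol x+\sum_km_k\boldsymbol w_k$. Thus (1) limits the mean squared change to the image, and $a^2$, with $a>0$, is the signal-to-noise ratio per bit. The scheme then outputs $\widehat{\boldsymbol m}$, which may be any measurable function of $\tilde{\boldsymbol x}$, $X$ and the randomness. The scheme may know $d$ and the noise variance. As in the theoretical analysis of Luo and Ding, no distortion is applied to $\tilde{\boldsymbol x}$.

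The bit error, which is one minus the expected bit accuracy, and its minimax value are
$$
\mathcal R(\mathsf s,B)=\frac1K\sum_{k=1}^K\mathbb P_B(\widehat m_k\ne m_k),\qquad
\mathcal R_n^\star=\inf_{\mathsf s}\sup_B\mathcal R(\mathsf s,B).
$$
Let $\varphi$ and $Q$ be the standard normal density and upper tail. The oracle watermark, which knows $B$, has bit error $Q(a)$ (Luo and Ding 2026, Theorem 7). The difference $\mathcal R_n^\star-Q(a)$ is therefore the cost of learning.

## 3 The Spectral Watermark

Let $\ell_1\le\dots\le\ell_D$ be the eigenvalues of $S$.

**Algorithm 1 (Spectral watermark, $\mathsf s_{\rm sp}$).**

1. If $n\le D-K$, draw a uniformly random orthonormal $K$-frame $W\in\mathbb R^{D\times K}$ in $\ker X$. Otherwise, let $W$ be a uniformly random orthonormal basis of the span of the eigenvectors for $\ell_1,\dots,\ell_K$.
2. Set $\boldsymbol w_k=aW\boldsymbol e_k$ for $k=1,\dots,K$.
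3. Decode by $\widehat m_k=\operatorname{sign}\langle\boldsymbol w_k,\tilde{\boldsymbol x}\rangle$.

The frame $W$ uses neither $d$ nor the noise variance. Embedding and decoding are those of ADD. When $n\le D-K$, the training step also solves the finite-sample problem analyzed by Luo and Ding, which is to minimize
$$
\mathcal L_n(\boldsymbol w_{1:K})=\frac1n\sum_{i=1}^n\sum_{k=1}^K\mathbb E_{\boldsymbol m}V\Big(m_k\Big\langle\boldsymbol w_k,\boldsymbol x_i+\sum_jm_j\boldsymbol w_j\Big\rangle\Big)+\beta\sum_{k=1}^K\|\boldsymbol w_k\|^2 .
$$

**Proposition 1 (Relation to ADD).** *Let $n\le D-K$. Let $V$ be the hinge loss with $0<\beta<1$ and $r_0=1$, or the logistic loss with $0<\beta<1/2$ and $r_0=\log(1/\beta-1)$. The minimizers of $\mathcal L_n$ are exactly the orthogonal $K$-tuples in $\ker X$ with all squared norms equal to $r_0$. Hence a uniformly random minimizer is the spectral watermark with $a^2=r_0$.*

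## 4 Theoretical Analysis

### 4.1 A lower bound for every scheme

Define $f(h)=Q(a/\sqrt{1+h})$, an increasing function of $h\ge0$. For real $\nu>d-1$, let $h_\nu=\chi^2_d/\chi^2_{\nu-d+1}$ be a ratio of independent chi-squared variables. Then $1/(1+h_\nu)\sim\mathrm{Beta}(\frac{\nu-d+1}2,\frac d2)$. Put
$$
\mathcal E(\nu)=\mathbb Ef(h_\nu)\quad(\nu>d-1),\qquad\mathcal E(\nu)=\tfrac12\quad(\nu\le d-1).
$$
The function $\mathcal E$ is nonincreasing. For small $d/\nu$ we have $\mathbb Eh_\nu=d/(\nu-d-1)$ and $\mathbb Eh_\nu^2=O(d^2/\nu^2)$. Since $f''$ is bounded, it follows for fixed $a$ that
$$
\mathcal E(\nu)-Q(a)=(1+o(1))\,c_a\frac d\nu\quad\text{as }\frac d\nu\to0,\qquad c_a:=f'(0)=\frac{a\varphi(a)}2 . \tag{2}
$$

**Theorem 1 (Finite-sample lower bound).** *Under Assumption 1, $\mathcal R_n^\star\ge\mathcal E(n)$ for every $n$. This holds even if the scheme is told the latent vectors of the training images and the decoder is also told that of the test image.*

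In particular, with fewer than $d$ images no scheme beats random guessing in the worst case. Theorem 1 adapts the classical diffuse-prior argument for linear regression, as used by Mourtada (2022). The main work is to decide when it can be attained without the latent vectors.

### 4.2 Exact minimax bit error

Throughout, let $\kappa=D-d-K-1\ge0$.

**Theorem 2 (Guarantee conditional on the least eigenvalues).** *Under Assumption 1, for every $n$ and every $B$, the spectral watermark satisfies almost surely*
$$
\frac1K\sum_{k=1}^K\mathbb P_B(\widehat m_k\ne m_k\mid\ell_1,\dots,\ell_K)\le\mathcal E\Big(n-\big(\sqrt{\ell_K}-\sqrt\kappa\big)_+^2\Big).
$$

The bound needs no eigengap and no upper bound on $B$. It equals $\mathcal E(n)$ on the event $\{\ell_K\le\kappa\}$. The next theorem shows that, in a wide range, the complementary event leaves no remainder after averaging.

**Theorem 3 (Exact minimax bit error).** *For each $\varepsilon\in(0,1)$ there is a constant $c_\varepsilon>0$, depending only on $\varepsilon$, with the following property. Suppose that Assumption 1 holds and that either*

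*(i) $n\le D-K$, or*

*(ii) $n-d\le(4-\varepsilon)(D-d)$ and $K\log D\le c_\varepsilon(D-d)$.*

*Then for every $a>0$,*
$$
\mathcal R_n^\star=\sup_B\mathcal R(\mathsf s_{\rm sp},B)=\mathcal E(n).
$$

**Practical implication for ADD.** Luo and Ding train with $n=2000$, $K=48$ and $D=3\cdot256^2$, which falls under (i). At these sizes, by Proposition 1, a random minimizer of $\mathcal L_n$ with sign decoding is exactly minimax at its own quality level. Within the model, no other loss, allocation of energy among bits, or nonlinear decoder can lower the worst-case bit error. This statement concerns $\mathcal L_n$, and not their implementation with simulated distortions and a feature network.

The proof also answers a question about covariance matrices alone.

**Corollary 1 (Learning a direction of least variance).** *Suppose that $n\ge d+2$ and the conditions of Theorem 3 hold with $K=1$. Then, over all unit vectors $\widehat{\boldsymbol u}$ computed from $X$ and independent randomness,*
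$$
\inf_{\widehat{\boldsymbol u}}\sup_B\mathbb E_B\big[\widehat{\boldsymbol u}^\top\Sigma\widehat{\boldsymbol u}\big]=1+\frac d{n-d-1},
$$
*and the least eigenvector chosen by Algorithm 1 attains the infimum.*

Li et al. (2026) obtained this expression as the leading term of a small-noise expansion. In the stated range, Corollary 1 shows that it is an upper bound at every signal strength, and that no estimator has a smaller worst case.

### 4.3 The transition at $n=4D$

Define the effective sample size
$$
n_{\rm eff}=n-\big(\sqrt n-2\sqrt D\big)_+^2=\begin{cases}n,&n\le4D,\\4\sqrt{nD}-4D,&n\ge4D.\end{cases}
$$

**Theorem 4 (Sharp first-order minimax error).** *Under Assumption 1, fix $a>0$ and let $D\to\infty$ with $n\ge2D$ and $d+K+\log n=o(D)$. Then*
$$
\mathcal R_n^\star-Q(a)=(1+o(1))\,\frac{a\varphi(a)}2\,\frac d{n_{\rm eff}},
$$
*and the same expansion holds with $\sup_B\mathcal R(\mathsf s_{\rm sp},B)$ in place of $\mathcal R_n^\star$. If also $\liminf n/D>4$, then $\mathcal R_n^\star>\mathcal E(n)$ for all large $D$. Hence the constant 4 in Theorem 3 cannot be increased.*

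**Remark 1 (The hardest image distributions).** The lower bound in Theorem 1 comes from infinitely strong image components. Beyond $4D$, the lower bound in Theorem 4 comes from components of finite variance $\lambda=\sqrt D/(\sqrt n-2\sqrt D)$. Such components interfere less, but they are harder to locate. This value of $\lambda$ diverges as $n$ decreases to $4D$.

**Practical implication for $n$.** In the regime of Theorem 4, the best guarantee that holds uniformly over the model has order $d/n$ up to $4D$ images and order $d/\sqrt{nD}$ afterwards. For example, $100D$ training images have an effective size of $36D$. For $n>D-K$, our upper bounds are for Algorithm 1; we do not claim them for minimizers of $\mathcal L_n$.

## 5 Conclusion

We studied the cost of learning a fixed additive watermark in the low-rank Gaussian model. Under the conditions of Theorem 3, the minimax bit error is a one-dimensional Beta integral, and knowing the latent coordinates of the images would not reduce it. Under the conditions of Theorem 4, this formula stops being correct at $4D$ training images, and the first-order error is governed by $n_{\rm eff}$. The spectral watermark attains both bounds.

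Two questions remain. The first is to locate the transition when $K$ is proportional to $D$, and to find the error beyond it when $d$ is. The second is to include distortions such as compression and cropping, which restrict the directions that a watermark can use.

---

# Supplementary Material

## A Standard Facts

We write $\Omega=\Sigma^{-1}$, and $\mathcal W_k(\nu,\Gamma)$ for the Wishart law. Monotonicity of functions of symmetric matrices refers to the Loewner order $\preceq$. We use the following published results.

**(F1) Singular values** (Muirhead 1982). Let a $j\times k$ random matrix have a density that depends only on its singular values. Its left and right singular vectors can be taken to be independent uniform frames, independent of the squared singular values $t_1>\dots>t_{j\wedge k}$. The density of $t$ is proportional to the matrix density times $\prod_it_i^{(|j-k|-1)/2}\prod_{i<i'}(t_i-t_{i'})$.

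**(F2) Inverse Wishart matrices** (Muirhead 1982). Let $S'\sim\mathcal W_k(\nu,\Gamma)$ with $\nu>k-1$, and let $P$ be $k\times j$ of rank $j$. Then
$$
(P^\top S'^{-1}P)^{-1}\sim\mathcal W_j\big(\nu-k+j,(P^\top\Gamma^{-1}P)^{-1}\big).
$$
If $\nu>k+1$, then $\mathbb ES'^{-1}=\Gamma^{-1}/(\nu-k-1)$. We need two consequences.

- (a) If $S'\sim\mathcal W_d(\nu,I)$ and $\boldsymbol g\sim\mathcal N(0,I_d)$ are independent, then $\boldsymbol g^\top S'^{-1}\boldsymbol g$ has the law of $h_\nu$.
- (b) Suppose $\operatorname{rank}(\Gamma-I)\le d<k$ and $i\le k-d$. The $i$th smallest eigenvalue of $S'$ is then stochastically at most that of $\mathcal W_{k-d}(\nu-d,I)$. To see this, let $P$ be an orthonormal $(k-d)$-frame in $\ker(\Gamma-I)$ and apply Cauchy interlacing to $S'^{-1}$.

**(F3) Corners of orthogonal matrices** (Eaton 1989). If $d+K\le D$, the $d\times K$ corner $Y$ of a uniform $D\times D$ orthogonal matrix has density proportional to $\det(I-YY^\top)^{(D-d-K-1)/2}$ on $\{YY^\top\prec I\}$.

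**(F4) FKG inequality** (Karlin and Rinott 1980). Suppose a density $\omega$ on $\mathbb R^k$ satisfies $\omega(t\vee t')\,\omega(t\wedge t')\ge\omega(t)\,\omega(t')$. Under $\omega$, a bounded coordinatewise nondecreasing function and a bounded coordinatewise nonincreasing function have nonpositive covariance.

**(F5) Concentration** (Davidson and Szarek 2001). For an $L$-Lipschitz function of a standard Gaussian vector, a one-sided deviation of size $t$ from the mean, or from the median, has probability at most $e^{-t^2/(2L^2)}$. The vector of singular values of a matrix is 1-Lipschitz in the Frobenius norm. For a standard Gaussian $j\times k$ matrix with $j\ge k$, the extreme singular values have means in $[\sqrt j-\sqrt k,\sqrt j+\sqrt k]$.

**(F6) The lower spectral edge** (Marchenko and Pastur 1967; Bai and Yin 1988). Let $k\to\infty$ and $j/k\to\gamma\in(1,\infty]$. For every $\eta>0$ there is $c>0$ such that, with probability tending to 1, a standard Gaussian $j\times k$ matrix has at least $ck$ singular values below $\sqrt j-(1-\eta)\sqrt k$.

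We also use that $\tilde Q(y):=Q(\sqrt y)$ is decreasing and strictly convex on $[0,\infty)$. Its derivative is $-\varphi(\sqrt y)/(2\sqrt y)$.

## B Proofs of Proposition 1 and Theorem 1

*Proof of Proposition 1.* The argument of $V$ in $\mathcal L_n$ is
$$
t_{ik}(\boldsymbol m)=\|\boldsymbol w_k\|^2+m_k\langle\boldsymbol w_k,\boldsymbol x_i\rangle+\sum_{j\ne k}m_km_j\langle\boldsymbol w_k,\boldsymbol w_j\rangle .
$$
Its mean over $\boldsymbol m$ is $\|\boldsymbol w_k\|^2$, so $\mathcal L_n=\frac1n\sum_{i,k}\mathbb E_{\boldsymbol m}[V(t_{ik})+\beta t_{ik}]$. The function $V(t)+\beta t$ has the unique minimizer $r_0$ on $\mathbb R$. Hence $\mathcal L_n\ge K(V(r_0)+\beta r_0)$, with equality exactly when every $t_{ik}$ is identically $r_0$.

The functions $1$, $m_k$ and $m_km_j$ for $j\neq k$ are linearly independent. Equality therefore means that $\|\boldsymbol w_k\|^2=r_0$ and that all the other inner products above vanish. This is feasible because $\dim\ker X\ge K$. ∎

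*Proof of Theorem 1.* Give $B$ independent $\mathcal N(0,t)$ entries. Reveal the matrix $Z\in\mathbb R^{n\times d}$ of training latents and the test latent $\boldsymbol z$. Given $(X,Z)$, the rows of $B$ are independent Gaussian vectors with common covariance $(Z^\top Z+t^{-1}I)^{-1}$. Given also $\boldsymbol z$ and the randomness of the scheme, the test image is therefore Gaussian with known mean and covariance $(1+h^{(t)})I_D$, where
$$
h^{(t)}=\boldsymbol z^\top(Z^\top Z+t^{-1}I)^{-1}\boldsymbol z .
$$
When decoding bit $k$, reveal the other bits as well. The optimal conditional error is then $Q(\|\boldsymbol w_k\|/\sqrt{1+h^{(t)}})$. Since $\tilde Q$ is convex and decreasing, (1) shows that its average over $k$ is at least $f(h^{(t)})$.

The prior is supported on matrices of full column rank, so $\mathcal R_n^\star\ge\mathbb Ef(h^{(t)})$. Let $t\to\infty$. If $n\ge d$, then $h^{(t)}$ increases to a variable with the law of $h_n$, by (F2a). If $n<d$, then $h^{(t)}\to\infty$ almost surely. In both cases $\mathbb Ef(h^{(t)})\to\mathcal E(n)$. ∎

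## C Proof of Theorem 2

The columns of $W$ are orthonormal. Given $X$ and $W$, the bit error of $\mathsf s_{\rm sp}$ is therefore
$$
\frac1K\sum_{k=1}^Kf\big(\|B^\top W\boldsymbol e_k\|^2\big). \tag{3}
$$

### C.1 The case $n\le D-K$

Here $\ell_1=\dots=\ell_K=0$. Since $f\le1/2$, we may assume $n\ge d$.

Each column $\boldsymbol u$ of $W$ is uniform on the unit sphere of $\ker X$. By rotation invariance, we may generate it as a unit vector of the line $F\cap\ker X$, where $F$ is an independent uniform subspace of dimension $n+1$.

Condition on $F$. The training images projected onto $F$ have a covariance $\Sigma_F$ with at least $n+1-d$ eigenvalues equal to 1. The vector $\Sigma_F^{1/2}\boldsymbol u$ is orthogonal to $n$ independent standard Gaussian vectors in $F$, so the line it spans is uniform. Thus, in law, $\boldsymbol u$ is proportional to $\Sigma_F^{-1/2}\boldsymbol g$ with $\boldsymbol g$ standard Gaussian. In a suitable eigenbasis of $\Sigma_F$,
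$$
1+\|B^\top\boldsymbol u\|^2=\frac{\|\boldsymbol g\|^2}{\boldsymbol g^\top\Sigma_F^{-1}\boldsymbol g}\le\frac{\|\boldsymbol g\|^2}{\sum_{i\le n+1-d}g_i^2}.
$$
The right side has the law of $1+h_n$, so the mean of (3) is at most $\mathcal E(n)$.

### C.2 The law of the least eigenspace

Now let $q:=n-D+K\ge1$, and write $\ell=(\ell_1,\dots,\ell_K)$. Almost surely $\ell_K<\ell_{K+1}$. Let $\mu$ be the law of the ordered eigenvalues of $N^\top N$, where $N$ is a standard Gaussian $q\times K$ matrix. Define
$$
H_\ell(A)=\mathbb E\exp\big\{\tfrac12\operatorname{tr}\big(AO\operatorname{diag}(\ell)O^\top\big)\big\},\qquad
J_\ell(\Gamma)=\mathbb E\prod_{j=1}^{D-K}\prod_{k=1}^K\Big(1-\frac{\ell_k}{s_j}\Big)_+ .
$$
Here $O$ is a uniform $K\times K$ orthogonal matrix, and the $s_j$ are the eigenvalues of a $\mathcal W_{D-K}(n+K,\Gamma)$ matrix. Both functions depend on their matrix argument only through its eigenvalues.

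Complete $W$ measurably to an orthogonal matrix $[W,W_\perp]$, and put
$$
A_W=I-W^\top\Omega W,\qquad\Gamma_W=(W_\perp^\top\Omega W_\perp)^{-1}.
$$

**Lemma 1.** *With respect to the product of $\mu$ and the uniform law on frames, $(\ell,W)$ has density proportional to*
$$
\det(W^\top\Sigma W)^{-(n+K)/2}\,H_\ell(A_W)\,J_\ell(\Gamma_W).
$$

*Proof.* First take $\Sigma=I$, and write $s_j=\ell_{K+j}$. By (F1), the positive eigenvalues of $S$ have density proportional to
$$
\prod_i\ell_i^{(|q-K|-1)/2}e^{-\ell_i/2}\prod_{i<i'}|\ell_i-\ell_{i'}|,
$$
because $|n-D|=|q-K|$. Exactly $q\wedge K$ of $\ell_1,\dots,\ell_K$ are positive, and the factors involving only these form the density of $\mu$. The cross factors, together with the ordering constraint, equal
$$
\prod_js_j^{\,q\wedge K}\prod_{j,k}(1-\ell_k/s_j)_+ .
$$
The total exponent of $s_j$ is $(q+K-1)/2$, which is the exponent for $\mathcal W_{D-K}(n+K,I)$.

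By orthogonal invariance, $W$ is uniform and $W^\top SW=O\operatorname{diag}(\ell)O^\top$ with $O$ uniform. The matrix $S'=W_\perp^\top SW_\perp$ has uniform eigenvectors. These three frames are independent of each other and of the spectrum. Hence the law of $(\ell,S')$ is proportional to
$$
\prod_{j,k}(1-\ell_k/s_j)_+\;\mu(d\ell)\;\mathcal W_{D-K}(n+K,I)(dS').
$$

For general $\Sigma$, multiply by the likelihood ratio of the data, which is proportional to
$$
e^{\operatorname{tr}((I-\Omega)S)/2}=e^{\operatorname{tr}(A_WW^\top SW)/2}\;e^{\operatorname{tr}((I-\Gamma_W^{-1})S')/2}.
$$
Averaging the first factor over $O$ gives $H_\ell(A_W)$. The second factor turns $\mathcal W_{D-K}(n+K,I)$ into $(\det\Gamma_W)^{(n+K)/2}\,\mathcal W_{D-K}(n+K,\Gamma_W)$. Finally, Jacobi's identity for complementary minors gives $\det\Gamma_W=\det\Sigma/\det(W^\top\Sigma W)$. ∎

Only $BB^\top$ matters, so write $B=U\Lambda^{1/2}$, where $U$ has orthonormal columns and $\Lambda\succ0$ is diagonal. Put
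$$
C=(I+\Lambda^{-1})^{-1},\qquad Y=U^\top W,\qquad M=YY^\top .
$$
Then $I-\Omega=UCU^\top$ and $\det(W^\top\Sigma W)=\det(I+\Lambda M)$. The nonzero eigenvalues of $A_W$ are those of $C^{1/2}MC^{1/2}$. The nonzero eigenvalues of $I-\Gamma_W^{-1}$ are those of $C^{1/2}(I-M)C^{1/2}$. This gives two properties.

- **(P1)** We have $0\preceq A_W\prec I$ and $\operatorname{tr}A_W=\operatorname{tr}(CM)$. The ordered eigenvalues of $A_W$ are nondecreasing functions of $M$.
- **(P2)** We have $\Gamma_W\succeq I$ and $\operatorname{rank}(\Gamma_W-I)\le d$. Moreover, $J_\ell(\Gamma_W)$ is a nonincreasing function of $M$.

For the last assertion, the ordered eigenvalues of $\Gamma_W$ are nonincreasing in $M$. The $s_j$ can be realized as the nonzero eigenvalues of $N'\Gamma N'^\top$, with $N'$ standard Gaussian and $\Gamma$ diagonal. They are then nondecreasing in $\Gamma$, and the product defining $J_\ell$ is nondecreasing in each $s_j$.

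By Lemma 1 and (F3), the conditional density of $Y$ given $\ell$ is proportional to
$$
\det(I+\Lambda M)^{-(n+K)/2}\,\det(I-M)^{\kappa/2}\,G(M)\,\mathbf 1\{M\prec I\}, \tag{4}
$$
with $G=G_\ell:=H_\ell(A_W)J_\ell(\Gamma_W)$. The unconditional density has the same form with $G=\int G_\ell\,\mu(d\ell)$. In both cases $G(0)\le1$.

### C.3 Comparison with the matrix $t$ law

**Lemma 2.** *Let $Y\in\mathbb R^{d\times K}$ have density proportional to (4), with $G\ge0$ and $G(0)<\infty$. Suppose that for some $\theta\ge0$ the function $G(M)e^{-\theta\operatorname{tr}(CM)/2}$ is nonincreasing on $\{M=YY^\top:M\prec I\}$. Then*
$$
\mathbb E\,\frac1K\sum_kf\big(\|\Lambda^{1/2}Y\boldsymbol e_k\|^2\big)\le\mathcal E\big(n-(\sqrt\theta-\sqrt\kappa)_+^2\big).
$$

*Proof.* Put $\alpha=(\sqrt\theta-\sqrt\kappa)_+^2$ and $\nu=n-\alpha$. We may assume $\nu>d-1$. On the convex set $\{0\preceq M\prec I\}$ define
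$$
\psi(M)=-\alpha\log\det(\Lambda^{-1}+M)+\kappa\log\det(I-M)+\theta\operatorname{tr}(CM).
$$
For $P_1,P_2\succ0$, the variational formula $\boldsymbol y^\top P^{-1}\boldsymbol y=\sup_{\boldsymbol v}(2\boldsymbol v^\top\boldsymbol y-\boldsymbol v^\top P\boldsymbol v)$ implies
$$
\alpha P_1^{-1}+\kappa P_2^{-1}\succeq(\sqrt\alpha+\sqrt\kappa)^2(P_1+P_2)^{-1}.
$$
Take $P_1=\Lambda^{-1}+M$ and $P_2=I-M$, whose sum is $C^{-1}$. Since $(\sqrt\alpha+\sqrt\kappa)^2\ge\theta$, we obtain
$$
\nabla\psi=-\alpha P_1^{-1}-\kappa P_2^{-1}+\theta C\preceq0 .
$$
So $\psi$ is nonincreasing. It follows that $T=\Lambda^{1/2}Y$ has density proportional to
$$
\det(I+TT^\top)^{-(\nu+K)/2}\,g(TT^\top),
$$
where $g(\Lambda^{1/2}M\Lambda^{1/2})=e^{\psi(M)/2}G(M)e^{-\theta\operatorname{tr}(CM)/2}\mathbf 1\{M\prec I\}$. The function $g$ is nonnegative, nonincreasing and bounded.

Let $\mathbb E_0$ refer to the matrix $t$ law, whose density is proportional to $\det(I+TT^\top)^{-(\nu+K)/2}$. Integrating against the Wishart density shows that this is the law of $S_0^{-1/2}N_0$, with $S_0\sim\mathcal W_d(\nu,I)$ and an independent standard Gaussian $d\times K$ matrix $N_0$. By (F2a), each $\|T\boldsymbol e_k\|^2$ then has the law of $h_\nu$.

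Under $\mathbb E_0$, write $T=O_1\operatorname{diag}(\sqrt t)O_2^\top$ as in (F1). The density of $t$ is a product of one-variable factors and $\prod_{i<j}(t_i-t_j)$, on the ordered chamber. The chamber is closed under $\vee$ and $\wedge$, and $\partial_i\partial_j\log(t_i-t_j)>0$. So the density satisfies the hypothesis of (F4), as Dykstra and Hewett (1978) observed for Wishart eigenvalues. Define
$$
\bar f(t)=\mathbb E_{O_2}\frac1K\sum_kf\Big(\sum_it_i(O_2)_{ki}^2\Big),\qquad
\bar g(t)=\mathbb E_{O_1}\,g\big(O_1\operatorname{diag}(t)O_1^\top\big).
$$
Then $\bar f$ is nondecreasing and $\bar g$ is nonincreasing. Since $O_1$, $O_2$ and $t$ are independent, the mean that we must bound equals
$$
\frac{\mathbb E_0[\bar f\,\bar g]}{\mathbb E_0\bar g}\le\mathbb E_0\bar f=\mathcal E(\nu).\qquad∎
$$

To finish the proof of Theorem 2, let $A\preceq A'$ be diagonal. Since $O\operatorname{diag}(\ell)O^\top\preceq\ell_KI$,
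$$
H_\ell(A')\le H_\ell(A)\,e^{\ell_K\operatorname{tr}(A'-A)/2}.
$$
Together with (P1) and (P2), this shows that $G_\ell(M)e^{-\ell_K\operatorname{tr}(CM)/2}$ is nonincreasing. Apply Lemma 2 conditionally on $\ell$ with $\theta=\ell_K$, and use (3). ∎

## D Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* By Theorem 1, it suffices to show $\mathcal R(\mathsf s_{\rm sp},B)\le\mathcal E(n)$ for every $B$. Case (i) is Section C.1. So assume (ii) with $q\ge1$, and put $p=D-d$. We will apply Lemma 2 to the unconditional law of $Y$, with $\theta=\kappa$.

**Step 1: reduction to a mean.** Up to a constant, the unconditional weight in (4) is $\mathcal Z(A_W,\Gamma_W)$, where
$$
\mathcal Z(A,\Gamma)=\int_{\mathbb R^{q\times K}}e^{-\operatorname{tr}((I-A)N^\top N)/2}\,J_{\ell(N)}(\Gamma)\,dN
$$
and $\ell(N)$ is the spectrum of $N^\top N$. Write $\langle\cdot\rangle$ for the mean under the normalized integrand. For $0\preceq A\prec I$ and $\dot A\succeq0$, the derivative of $\log\mathcal Z$ in the direction $\dot A$ is
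$$
\tfrac12\big\langle\operatorname{tr}(\dot AN^\top N)\big\rangle\le\tfrac12\langle\ell_K\rangle\operatorname{tr}\dot A .
$$
By (P1) and (P2), the hypothesis of Lemma 2 therefore follows from
$$
\langle\ell_K\rangle\le\kappa\quad\text{whenever }0\preceq A\prec I,\ \ \Gamma\succeq I,\ \ \operatorname{rank}(\Gamma-I)\le d. \tag{5}
$$

**Step 2: a tail bound.** Choose $\eta=\eta(\varepsilon)\in(0,1/4)$ such that
$$
\sqrt{4-\varepsilon+\eta}-\sqrt{1-\eta}<\sqrt{1-2\eta},
$$
and put $\theta_0=(1-2\eta)p$. Since $D\ge3$, condition (ii) gives $1\le K\le c_\varepsilon p$. By taking $c_\varepsilon$ small, we may assume that $K\le\eta p$ and that $p$ exceeds any given constant depending on $\varepsilon$.

Let $s_*$ be the smallest eigenvalue of a $\mathcal W_{p-K}(n+K-d,I)$ matrix. We claim that for some $c=c(\varepsilon)>0$,
$$
\mathbb P(s_*>\theta_0)\le e^{-cp^2}. \tag{6}
$$
Adding rows to a tall matrix or deleting columns can only increase its least singular value. So it suffices to consider a standard Gaussian matrix of size $\lceil(4-\varepsilon+\eta)p\rceil\times\lfloor(1-\eta)p\rfloor$, with singular values $\sigma_j$. The statistic $\sum_j(\sqrt{\theta_0}-\sigma_j)_+$ is $\sqrt p$-Lipschitz. By (F6) and the choice of $\eta$, its mean is at least $c'p^{3/2}$ for some $c'=c'(\varepsilon)>0$. It vanishes when $\min_j\sigma_j^2>\theta_0$. Now (F5) gives (6).

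**Step 3: the normalizing constant.** By scaling, the set $\{N:\ell_K(N)\le t\}$ has volume $v\,t^{qK/2}$ for some $v>0$. By (F2),
$$
\mathbb E\sum_js_j^{-1}=\frac{\operatorname{tr}\Gamma^{-1}}{q+K-1}\le D .
$$
The inequality $\prod(1-x_i)_+\ge1-\sum x_i$ for $x_i\ge0$ then gives $J_\ell(\Gamma)\ge1-KD\ell_K$. On $\{\ell_K\le1/(2KD)\}$, both factors in the integrand of $\mathcal Z$ are at least $1/2$. Hence
$$
\mathcal Z(A,\Gamma)\ge\tfrac14\,v\,(2KD)^{-qK/2}.
$$

**Step 4: large values of $\ell_K$.** By (F2b), $J_\ell(\Gamma)\le\mathbb P(s_*>\ell_K)$. The exponential factor in the integrand is at most 1. So the contribution of $\{\ell_K>\theta_0\}$ to $\mathcal Z\cdot\langle\ell_K\rangle$ is at most
$$
\mathbb E\int\ell_K\,\mathbf 1\{\theta_0<\ell_K<s_*\}\,dN\le v\,\mathbb E\big[s_*^{1+qK/2}\mathbf 1\{s_*>\theta_0\}\big]\le v\,\big(\mathbb Es_*^{\,qK+2}\big)^{1/2}e^{-cp^2/2}.
$$
The eigenvalue $s_*$ is at most a diagonal entry of its matrix, which is a $\chi^2_{n+K-d}$ variable. We have $n+K-d\le5p$, $q\le4p$ and $\mathbb E(\chi_k^2)^j\le(k+2j)^j$. Therefore $\mathbb Es_*^{\,qK+2}\le(17D^2)^{6pK}$.

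Combining this with Step 3 gives, for an absolute constant $C_0$,
$$
\langle\ell_K\rangle\le\theta_0+\exp\big(C_0\,pK\log D-cp^2/2\big).
$$
For small $c_\varepsilon$ the last term is at most 1. Finally, $\theta_0+1\le p-K-1=\kappa$ because $K\le\eta p$ and $\eta p\ge2$. This proves (5), and Lemma 2 gives the theorem. ∎

*Proof of Corollary 1.* When $n\ge d$, the upper-bound arguments for Theorem 3 use only that $f$ is bounded and nondecreasing. They therefore show that $\|B^\top W\boldsymbol e_1\|^2$ is stochastically at most $h_n$, whose mean is $d/(n-d-1)$.

For the lower bound, use the prior in the proof of Theorem 1. Given $X$, $Z$ and the randomness, $B^\top\widehat{\boldsymbol u}$ has covariance $(Z^\top Z+t^{-1}I)^{-1}$. Thus $\mathbb E\|B^\top\widehat{\boldsymbol u}\|^2\ge\mathbb E\operatorname{tr}(Z^\top Z+t^{-1}I)^{-1}$. By (F2), the right side increases to $d/(n-d-1)$ as $t\to\infty$. ∎

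## E Proof of Theorem 4

By passing to subsequences, we may assume $n/D\to\gamma\in[2,\infty]$. The last two assertions of the theorem follow from the expansion and (2), so we prove the expansion.

### E.1 Upper bound

Fix $\eta\in(0,1)$. By (F2b), $\sqrt{\ell_K}$ is stochastically at most the $K$th smallest singular value of a standard Gaussian $(n-d)\times(D-d)$ matrix. Since $d+K=o(D)$, (F6) shows that the median of this singular value is at most $\sqrt n-(1-\eta/2)\sqrt D$ for large $D$. By (F5) and $\log n=o(D)$,
$$
\mathbb P_B\big(\sqrt{\ell_K}>\sqrt n-(1-\eta)\sqrt D\big)\le e^{-\eta^2D/8}=o(1/n),
$$
uniformly in $B$. Also $\sqrt\kappa\ge(1-\eta)\sqrt D$ for large $D$.

The function $x\mapsto n-(\sqrt n-x)_+^2$ is concave and vanishes at 0. Outside the event above, we therefore have
$$
n-\big(\sqrt{\ell_K}-\sqrt\kappa\big)_+^2\ge n-\big(\sqrt n-2(1-\eta)\sqrt D\big)_+^2\ge(1-\eta)\,n_{\rm eff}.
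$$
Theorem 2 gives $\sup_B\mathcal R(\mathsf s_{\rm sp},B)\le\mathcal E((1-\eta)n_{\rm eff})+o(1/n)$. Apply (2) and let $\eta\to0$.

### E.2 Lower bound

If $\gamma\le4$, then $n_{\rm eff}/n\to1$, and Theorem 1 with (2) suffices. Let $\gamma>4$, and put
$$
\lambda=\frac{\sqrt D}{\sqrt n-2\sqrt D}.
$$
Then $\lambda$ is bounded, and $n_{\rm eff}\asymp n\lambda\asymp D/\lambda\asymp\sqrt{nD}$. Implied constants may depend on $\gamma$. Substitution gives the identity
$$
\frac D\lambda+\frac{2\sqrt{nD}-D}{1+\lambda}+\frac{n\lambda}{1+\lambda}=n_{\rm eff}. \tag{7}
$$

Give $B$ independent $\mathcal N(0,\lambda/D)$ entries, and put $\Xi=(I+B^\top B)^{-1}$. Since $d=o(D)$, (F5) gives $\|B^\top B/\lambda-I\|\to0$ in probability and $\mathbb E\|B\|=O(\sqrt\lambda)$. In particular, $\mathbb E\operatorname{tr}\Xi=(1+o(1))\,d/(1+\lambda)$.

Take any sequence of schemes, and write their Bayes risks as $Q(a)+\Delta$. We must show that $\Delta\ge(1-o(1))c_ad/n_{\rm eff}$. We may restrict to a subsequence on which $\Delta\le c_ad/n_{\rm eff}$. This upper bound is $o(\lambda)$.

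Draw $k$ uniformly from $\{1,\dots,K\}$, and reveal $k$ and all the other bits. Write $\boldsymbol w_k=\rho\boldsymbol w$ with $\rho\ge0$ and $\|\boldsymbol w\|=1$. By (1), $\mathbb E\rho^2\le a^2$, and hence $\mathbb EQ(\rho)\ge Q(a)$. Put $\boldsymbol b=B^\top\boldsymbol w$.

**Step 1: a good scheme has $\rho\approx a$ and small $\boldsymbol b$.** A decoder that knows $B$ has conditional error at least $\tilde Q(y)$, where
$$
y=\rho^2\,\boldsymbol w^\top\Omega\boldsymbol w=\rho^2\big(1-\boldsymbol b^\top\Xi\boldsymbol b\big).
$$
Since $a^2-\mathbb Ey\ge\mathbb E[\rho^2\boldsymbol b^\top\Xi\boldsymbol b]$,
$$
\Delta\ge\mathbb E\big[\tilde Q(y)-\tilde Q(a^2)-\tilde Q'(a^2)(y-a^2)\big]+|\tilde Q'(a^2)|\,\mathbb E\big[\rho^2\boldsymbol b^\top\Xi\boldsymbol b\big].
$$
Both terms are nonnegative, so both are $o(\lambda)$. By strict convexity, the first forces $y\to a^2$ in probability. The second, together with $\|B\|=O_{\mathbb P}(1)$, then gives
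$$
\rho\to a\quad\text{and}\quad\|\boldsymbol b\|^2/\lambda\to0\quad\text{in probability}. \tag{8}
$$

**Step 2: from decoding to estimation.** Instead of $B$, now reveal the test latent $\boldsymbol z$ and the matrix $B_\perp=B-\boldsymbol w\boldsymbol b^\top$. The part of the received image orthogonal to $\boldsymbol w$ is then a known vector plus independent noise, so it can be discarded. What remains is the scalar
$$
m_k\rho+\xi+g,\qquad\xi=\boldsymbol b^\top\boldsymbol z,
$$
where $g\sim\mathcal N(0,1)$ is independent of everything else.

Define $e_\rho(x)=\frac12[Q(\rho+x)+Q(\rho-x)]$. This smooth even function satisfies $e_\rho\ge Q(\rho)$ and $e_\rho''(0)=\rho\varphi(\rho)$. Fix $\delta\in(0,1)$, and choose $\eta\in(0,1)$ so that
$$
e_\rho(x)\ge Q(\rho)+(1-\delta)c_ax^2\quad\text{for }|\rho-a|\le\eta,\ |x|\le2\eta .
$$
Reveal also $\xi'=\xi+\eta\zeta$, where $\zeta$ is independent with density $\cos^2(\pi x/2)$ on $[-1,1]$.

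Given everything revealed, $\xi$ lies in $[\xi'-\eta,\xi'+\eta]$. The logarithm of the conditional density of $\xi+g$ has second derivative $-1+\operatorname{Var}(\xi\mid\xi+g)\le0$. So the likelihood ratio for $m_k$ is monotone, and an optimal test compares the observation with a threshold $\tau$. The ratio is at least 1 to the right of the interval and at most 1 to its left, so we may take $\tau$ in the interval.

The conditional error of this test is the conditional mean of $e_\rho(\xi-\tau)$. Hence
$$
\Delta\ge(1-\delta)\,c_a\,\mathbb E\big[\mathbf 1\{|\rho-a|\le\eta\}(\xi-\tau)^2\big], \tag{9}
$$
where $\tau$ depends only on $X$, the randomness of the scheme, $k$, $\boldsymbol z$, $B_\perp$ and $\xi'$.

**Step 3: a van Trees inequality.** We use the integration-by-parts argument of van Trees (Gill and Levit 1995), in a direction that depends on the scheme. Condition on $X$, the randomness, $k$, $\boldsymbol z$ and $B_\perp$. Then $\boldsymbol b$ has density proportional to $e^{-\Psi}$, where $B=B_\perp+\boldsymbol w\boldsymbol b^\top$ and
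$$
\Psi=\frac D{2\lambda}\|\boldsymbol b\|^2+\frac n2\log\det\Sigma+\frac12\operatorname{tr}(\Sigma^{-1}S).
$$
Let $\omega(\boldsymbol b,\xi')$ be the conditional joint density of $(\boldsymbol b,\xi')$. It is continuously differentiable in $\boldsymbol b$. Write $\partial=\boldsymbol z^\top\nabla_{\boldsymbol b}$, so that $\partial\xi=\|\boldsymbol z\|^2$.

Choose a smooth function $\chi_0:\mathbb R^d\to[0,1]$ that equals 1 for $\|\boldsymbol b\|\le\delta\sqrt\lambda/2$, vanishes for $\|\boldsymbol b\|\ge\delta\sqrt\lambda$, and has $\|\nabla\chi_0\|\le3/(\delta\sqrt\lambda)$. Put $\chi=\mathbf 1\{|\rho-a|\le\eta\}\chi_0(\boldsymbol b)$. It is independent of $\boldsymbol z$, and $\mathbb E\chi\to1$ by (8). Define
$$
\mathcal T=\frac{\partial(\chi\omega)}\omega=\partial\chi-\chi\,\partial\Psi+\frac\pi\eta\,\chi\|\boldsymbol z\|^2\tan\frac{\pi\zeta}2 .
$$
Integrating by parts in $\boldsymbol b$, with $\xi'$ and hence $\tau$ fixed, gives
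$$
\mathbb E[(\xi-\tau)\mathcal T]=-\mathbb E[\chi\|\boldsymbol z\|^2]=-(1-o(1))\,d .
$$
The variable $\mathcal T$ vanishes unless $|\rho-a|\le\eta$. By the Cauchy–Schwarz inequality,
$$
\mathbb E\big[\mathbf 1\{|\rho-a|\le\eta\}(\xi-\tau)^2\big]\ge(1-o(1))\,\frac{d^2}{\mathbb E\mathcal T^2}. \tag{10}
$$

The variable $\tan(\pi\zeta/2)$ has mean 0 and variance 1. A second integration by parts gives $\mathbb E(\partial\chi-\chi\,\partial\Psi)^2=\mathbb E[(\partial\chi)^2+\chi^2\partial^2\Psi]$. Therefore
$$
\mathbb E\mathcal T^2\le\mathbb E[\chi^2\partial^2\Psi]+\frac9{\delta^2\lambda}+\frac{\pi^2d(d+2)}{\eta^2}=\mathbb E[\chi^2\partial^2\Psi]+o(d\,n_{\rm eff}). \tag{11}
$$

**Step 4: the curvature.** The matrix $\tilde X=X\Omega^{1/2}$ is standard Gaussian and independent of $(B,\boldsymbol z)$. Put
$$
R=\tilde X^\top\tilde X-nI,\qquad\boldsymbol u=\Omega^{1/2}\boldsymbol w,\qquad\boldsymbol v=\Omega^{1/2}B\boldsymbol z,\qquad F=\boldsymbol u\boldsymbol v^\top+\boldsymbol v\boldsymbol u^\top .
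$$
Since $\Omega B=B\Xi$, we have
$$
\|\boldsymbol u\|\le1,\qquad\|\boldsymbol z\|^2-\|\boldsymbol v\|^2=\boldsymbol z^\top\Xi\boldsymbol z,\qquad\boldsymbol u^\top\boldsymbol v=\boldsymbol b^\top\Xi\boldsymbol z .
$$
Replacing $\boldsymbol b$ by $\boldsymbol b+t\boldsymbol z$ changes $\Sigma$ to $\Sigma^{1/2}(I+tF+t^2\|\boldsymbol z\|^2\boldsymbol u\boldsymbol u^\top)\Sigma^{1/2}$. Expanding $\Psi$ to second order in $t$ gives
$$
\begin{aligned}
\partial^2\Psi&=\frac D\lambda\|\boldsymbol z\|^2-\|\boldsymbol z\|^2\,\boldsymbol u^\top R\boldsymbol u+\frac n2\operatorname{tr}F^2+\operatorname{tr}(RF^2)\\
&=\frac D\lambda\|\boldsymbol z\|^2-(\boldsymbol z^\top\Xi\boldsymbol z)\,\boldsymbol u^\top R\boldsymbol u+\|\boldsymbol u\|^2\|\tilde X\boldsymbol v\|^2+n(\boldsymbol u^\top\boldsymbol v)^2+2(\boldsymbol u^\top\boldsymbol v)\,\boldsymbol u^\top R\boldsymbol v .
\end{aligned}
$$
We multiply by $\chi^2$ and bound the means of the five terms in the last line. The bounds allow $\boldsymbol w$ to depend arbitrarily on $X$.

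1. The first term contributes at most $dD/\lambda$.
2. The second term is at most $(\boldsymbol z^\top\Xi\boldsymbol z)\,(n-\sigma_{\min}(\tilde X)^2)_+$, a product of independent nonnegative factors. By (F5), the second factor has mean at most $2\sqrt{nD}-D+O(\sqrt n)$. The contribution is at most $(1+o(1))\,d\,(2\sqrt{nD}-D)/(1+\lambda)$.
3. The vector $\boldsymbol v$ is independent of $\tilde X$, so the third term contributes at most $n\,\mathbb E\operatorname{tr}(I-\Xi)$. By concavity of $x/(1+x)$ and $\mathbb E\operatorname{tr}B^\top B=d\lambda$, this is at most $dn\lambda/(1+\lambda)$.
4. The average of the fourth term over $\boldsymbol z$ is $n\|\Xi\boldsymbol b\|^2$. Where $\chi\ne0$, this is at most $\delta^2n\lambda=O(\delta\,n_{\rm eff})$.
5. The average of the fifth term over $\boldsymbol z$ is $2\boldsymbol u^\top R\,\Omega^{1/2}B\,\Xi\boldsymbol b$. Where $\chi\ne0$, this is at most $2\delta\sqrt\lambda\,\|R\|\,\|B\|$. By (F5), $\mathbb E\|R\|=O(\sqrt{nD})$, so the contribution is $O(\delta\,n_{\rm eff})$.

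Adding these bounds and using (7) and (11), we get
$$
\mathbb E\mathcal T^2\le\big(1+O(\delta)+o(1)\big)\,d\,n_{\rm eff}.
$$
By (9) and (10),
$$
\Delta\ge\frac{1-\delta-o(1)}{1+O(\delta)+o(1)}\cdot\frac{c_a\,d}{n_{\rm eff}} .
$$
Let $D\to\infty$ and then $\delta\to0$. The worst-case risk of a scheme is at least its Bayes risk, so this proves the lower bound. ∎
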